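# Finite, Proper and Complete Refinement with Auxiliary Clauses: Bounded Expansion Upward, Bounded Tree-Depth Downward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Laag and Nienhuys-Cheng proved that the set of all clauses under θ-subsumption has no ideal (locally finite, proper and complete) refinement operator. We determine which restrictions on the shape of clauses remove this obstacle when the search may also pass through auxiliary clauses. Fix a finite language with a predicate of arity at least two; function symbols are allowed. Consider the clauses whose variable graph belongs to a subgraph-closed class $\mathcal G$. They are contained in a search space with a finite, proper and complete *upward* operator if and only if $\mathcal G$ has bounded expansion. If the expansion bound is computable, as it is for planar graphs, bounded treewidth and bounded degree, then the space can be chosen decidable and the operator ideal. For *downward* operators the exact condition is bounded tree-depth. Upward refinement cannot do without auxiliary clauses if $\mathcal G$ contains all trees. The upward characterization also holds under logical implication for non-tautological function-free clauses whose positive literals are unary, and it can fail when binary heads are allowed. We do not claim that the operators are efficient.

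## 1 Introduction

Many systems in Inductive Logic Programming look for a clause by repeatedly specializing or generalizing a candidate. Following Shapiro [15], the permitted steps are described by a refinement operator. The operator is *ideal* if it computes finitely many refinements of each clause, never returns an equivalent clause, and reaches every proper specialization (or generalization) in finitely many steps.

Van der Laag and Nienhuys-Cheng [6] showed that the unrestricted search space ordered by θ-subsumption has no ideal operator in either direction. They also explained why restricting the space is unsatisfactory. A size bound may exclude the clause to be learned. Moreover, a restricted space may contain two comparable clauses but lack the intermediate clauses that a chain between them needs.

This suggests separating two roles of a search space. There is a set $T$ of clauses that we want to be able to learn, restricted in shape but not in size. There is also a set $S\supseteq T$ in which the search takes place. We require the operator to be ideal on all of $S$, so the auxiliary clauses count both as starting points and as goals. Three questions arise.

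1. Which sets $T$ are contained in a search space with an ideal upward operator?
2. Which are contained in a search space with an ideal downward operator?
3. Are auxiliary clauses needed?

*Example 1.* The upward counterexample of [6] consists of $C=\{p(X,X)\}$ and the clauses

$$K_n=\{p(X_i,X_j)\mid 1\le i,j\le n,\ i\ne j\}.$$

No finite set of proper generalizations of $C$ leads to every $K_n$. Suppose that we only want clauses whose variables form a planar graph. By the four colour theorem, every such proper generalization of $C$ subsumes $K_4$, so the single step from $C$ to $K_4$ loses nothing. But now we need steps from $K_4$, then from the clauses that these steps produce, and so on. Each new clause also becomes a goal for all its specializations. It is not evident that this process can be closed off.

We describe shape by the graph in which two variables are adjacent when they share a literal. Let $T(\mathcal G)$ be the set of clauses whose graph lies in a subgraph-closed class $\mathcal G$. Call an operator *quasi-ideal* if it is ideal except that it need not be computable. For every finite language with a predicate of arity at least two, and for general clauses as well as Horn clauses, we prove the following.

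- $T(\mathcal G)$ is contained in a space with a quasi-ideal upward operator iff $\mathcal G$ has bounded expansion. A computable expansion bound gives a decidable space and an ideal operator (Theorem 12).
- $T(\mathcal G)$ is contained in a space with an ideal downward operator iff $\mathcal G$ has bounded tree-depth (Theorem 17).
- If $\mathcal G$ contains all trees, then $T(\mathcal G)$ itself has no quasi-ideal upward operator (Theorem 14).

The two directions, which behave alike in [6], are therefore far apart. Downward refinement already fails for paths. Upward refinement is possible for all planar clauses, with no bound on the number of literals, the number of variables or the depth of terms. Section 6 treats logical implication.

**Related work.** Ideal operators have been obtained by changing the ordering, for instance through object identity [5] or an ordering relative to a bottom clause [16]. They are also known for the tree-shaped concepts of the description logic $\mathcal{EL}$ [7]. Operators that return all proper refinements up to a size bound appear in [3]. Ours is of a similar kind, with a semantic rank in place of size.

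The closest work concerns homomorphisms. Nešetřil and Ossona de Mendez proved that classes of bounded expansion have all restricted dualities [9, 11]. They proved the converse for classes of digraphs closed under reorientation [12, Theorem 14]. Our Lemmas 7 and 8 adapt their arguments to terms, and our use of subdivided graphs of large chromatic number follows theirs. Ten Cate and Dalmau [2] deduced that every relational structure has a finite *frontier* relative to a class of bounded expansion, and related frontiers to characterization by examples. A frontier is one complete upward step, and in general it lies outside the class. They obtain frontiers inside the class for a restricted family of acyclic structures.

Two things are needed beyond this work. The first is a space that is closed under its own steps and in which every generalization is actually reached. The second is a converse whose starting clause belongs to the given class, whereas a duality may be tested with any structure. We obtain this clause from a theorem of Liu and Montgomery [8] on cycle lengths.

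**Outline of the article.** Section 2 fixes terminology and states the graph-theoretic results that we use. Section 3 constructs the search spaces and their operators. Sections 4 and 5 apply the construction upward and downward. Section 6 turns to implication, and Section 7 lists what remains open.

## 2 Notation and Definitions

### 2.1 Notation

The language has finitely many predicate, function and constant symbols. It contains a predicate $p$ of arity at least two, which is needed only for the negative results. A clause is a finite set of literals. It is *Horn* if at most one literal is positive. *Function-free* clauses may contain constants.

The *size* $|C|$ is one plus the number of occurrences of predicate symbols, function symbols, constants and variables in $C$. Up to renaming there are finitely many clauses of each size. Variables and constants have *depth* 0, and a compound term is one deeper than its deepest argument. The depth of a literal or clause is the largest depth of a term in it, or 0 if there is none. Substitutions never decrease depth.

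The *graph* $G(C)$ has the variables of $C$ as vertices. Two distinct variables are adjacent if they occur in a common literal. Throughout, $\mathcal G$ is a class of finite graphs closed under isomorphism and subgraphs. We write $\chi(H)$ for the chromatic number of $H$. The graph $H^{(s)}$ arises from $H$ by replacing its edges with internally disjoint paths of $s$ edges.

We abbreviate $\neg p(X,Y,\dots,Y)$ by $e(X,Y)$. A directed graph is identified with the Horn clause that contains $e(X,Y)$ for each arc from $X$ to $Y$. Between such clauses, a subsuming substitution is an arc-preserving map.

### 2.2 Definitions

For a quasi-ordering $\succeq$ we write $\sim$ for its equivalence and $\succ$ for its strict part. Under θ-subsumption, $C\succeq D$ means that $C\theta\subseteq D$ for some substitution $\theta$.

A *universe* is a decidable set $U$ of clauses, closed under renaming, with a decidable quasi-ordering in which variants are equivalent. We further require an algorithm that decides whether two clauses have an upper bound in $U$ and, if they do, computes a least one. We call this their *join*. By iteration, every nonempty finite set with an upper bound has a computable join.

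Under θ-subsumption, the set of all clauses and the set of Horn clauses are universes. In both, the join is Plotkin's least generalization [14]. We put $T(\mathcal G)=\{C\in U\mid G(C)\in\mathcal G\}$.

Let $S\subseteq U$. An *upward refinement operator* for $S$ assigns to each $C\in S$ a set $\delta(C)\subseteq\{E\in S\mid E\succeq C\}$.

- It is *finite* if every $\delta(C)$ is finite.
- It is *proper* if $E\succ C$ for all $E\in\delta(C)$.
- It is *complete* if for all $C,D\in S$ with $D\succ C$ there is a chain $C=C_0,C_1,\dots,C_\ell\sim D$ with $C_{i+1}\in\delta(C_i)$.
- It is *quasi-ideal* if it has these three properties, and *ideal* if moreover $\delta(C)$ is computable from $C$.

A set $T\subseteq U$ is *upward extendable* if some $S$ with $T\subseteq S\subseteq U$ has a quasi-ideal upward operator. The downward notions arise by reversing the ordering.

We need two notions from graph theory; see [10].

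- The empty graph has *tree-depth* 0. A graph has tree-depth at most $k$, where $k\ge1$, if each component has a vertex whose deletion leaves that component with tree-depth at most $k-1$. A subgraph-closed class has unbounded tree-depth iff it contains all paths.
- $\mathcal G$ has *bounded expansion* if there is an integer function $b$, an *expansion bound*, with the following property. Whenever a member of $\mathcal G$ arises from a graph $H$ by replacing its edges with internally disjoint paths of at most $s$ edges, $H$ has average degree at most $b(s)$.

A class that excludes a fixed graph as a topological minor has a constant expansion bound. This covers planar graphs, bounded treewidth and bounded degree.

We use three published results.

**(A)** (Nešetřil and Ossona de Mendez [9, 10]; see [12, Theorems 6 and 24].) If $\mathcal G$ has bounded expansion, then for each $k$ there is an $N(k)$ such that every graph in $\mathcal G$ has a vertex colouring with $N(k)$ colours in which any $k$ or fewer colours induce a subgraph of tree-depth at most $k$. The known bounds are explicit, so $N$ can be chosen computable if $b$ is.

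**(B)** (Dvořák [4]; see [11, Lemma 5].) For every $c$, each graph of sufficiently large average degree has a subgraph $H^{(2)}$ with $\chi(H)\ge c$.

**(C)** (Liu and Montgomery [8].) Each graph of sufficiently large average degree contains a cycle whose length is a power of 2.

## 3 Existence Conditions

In this section $U$ is any universe.

### 3.1 Approximations

Let $D[n]$ be the join of all $C\in U$ with $|C|\le n$ and $D\succeq C$. It is undefined if there is no such $C$. Thus $D[n]$ is the least generalization of the small examples that $D$ covers. It is computable, and $D[n]\sim D$ for $n\ge|D|$.

The *rank* $r(D)$ is the least $n$ for which $D[n]$ is defined and equivalent to $D$. Equivalent clauses have the same rank, and $1\le r(D)\le|D|$.

**Lemma 1.**

1. *If $D[n]$ is defined and $m\ge n$, then $D\succeq D[m]\succeq D[n]$.*
2. *If $D\succeq C$ and $r(C)\le n$, then $D[n]$ is defined and $D[n]\succeq C$.*
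3. *Let $E=D[m]$ and $n\le m$. Then $E[n]$ is defined iff $D[n]$ is, and in that case they are equivalent. Also $r(E)\le\min(m,r(D))$.*
4. *One can compute a finite set $R_n$ containing exactly one clause from each equivalence class of rank at most $n$, and no other clauses.*

*Proof.* Item 1 follows from the definition. For item 2, $C$ is equivalent to a join of clauses of size at most $n$, and all of these lie below $D$.

For item 3, a clause of size at most $m$ lies below $E$ iff it lies below $D$. This proves the first assertion and gives $E[m]\sim E$, so $r(E)\le m$. If $r(D)\le m$, then $E\sim D$ and the ranks are equal.

For item 4, the clauses of rank at most $n$ are, up to equivalence, exactly the joins of nonempty sets of clauses of size at most $n$. □

### 3.2 A Family of Search Spaces

The approximations of $D$ may stay constant for a long time before they move again. In Example 1 we have $K_n[m]\sim\{p(X,X)\}$ for $4\le m<n$. Our search spaces limit the length of such pauses.

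Let $f$ be an integer function with $f(n)\ge2n$ for all $n\ge1$. Define $S_f$ as the set of all $D\in U$ such that, whenever $D[n]$ is defined,

$$D[f(n)]\sim D[n]\quad\text{implies}\quad D[n]\sim D.$$

This set is closed under equivalence. By Lemma 1(1), it grows with $f$.

**Lemma 2.** *If $D\in S_f$ and $E=D[m]$, then $E\in S_f$.*

*Proof.* Suppose that $E[f(n)]\sim E[n]$. If $f(n)\ge m$, then $E[f(n)]\sim E$ because $r(E)\le m$, and we are done. If $f(n)<m$, then Lemma 1(3) gives $D[f(n)]\sim D[n]$. Hence $D\sim D[n]\sim E[n]$. Since $D\succeq E\succeq E[n]$, we get $E[n]\sim E$. □

**Refinement operator $\delta_f$.** For $C\in U$, let

$$\delta_f(C)=\{E\in R_{f(r(C))}\cap S_f\mid E\succ C\}.$$

**Theorem 3.** *The operator $\delta_f$ is quasi-ideal for $S_f$. More precisely, if $C\in U$, $D\in S_f$ and $D\succ C$, then a $\delta_f$-chain of at most $2\log_2|D|+1$ steps leads from $C$ to a clause equivalent to $D$. If $f$ is computable, then $S_f$ is decidable and $\delta_f$ is ideal.*

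*Proof.* *Finiteness and properness* hold by definition.

*Completeness.* Put $C_0=C$ and write $n_i=r(C_i)$. As long as $D\succ C_i$, let $C_{i+1}$ be the member of $R_{f(n_i)}$ equivalent to $D[f(n_i)]$. By Lemma 1 it exists, and

$$D\succeq C_{i+1}\sim D[f(n_i)]\succeq D[n_i]\succeq C_i.$$

If $C_{i+1}\sim C_i$, then $D[f(n_i)]\sim D[n_i]\sim C_i$. As $D\in S_f$, this gives $D\sim C_i$, a contradiction. So $C_{i+1}\succ C_i$, and Lemma 2 yields $C_{i+1}\in\delta_f(C_i)$.

If $C_{i+2}$ is defined, then $n_{i+2}>f(n_i)\ge2n_i$, since otherwise Lemma 1(2) would give $C_{i+1}\succeq C_{i+2}$. On the other hand, Lemma 1(3) gives $n_i\le r(D)\le|D|$ for $i\ge1$. Hence $C_{2j}$ can be defined only if $2^j\le|D|$. The chain therefore stops within the stated number of steps, and its last clause is equivalent to $D$.

*Computability.* The condition defining $S_f$ holds automatically for $n\ge|D|$. So membership requires only finitely many effective tests when $f$ is computable. □

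The starting clause in Theorem 3 need not belong to $S_f$. It can be any example or bottom clause in $U$.

### 3.3 Limits

Call $C\in U$ a *limit* of $T\subseteq U$ if for every $n$ there is a $D\in T$ with $D\succ C$ such that no $E\in U$ of size at most $n$ satisfies $D\succeq E\succ C$. This is the configuration of [6, Lemma 2], without the requirement that the clauses $D$ form a chain. The argument given there still applies.

**Lemma 4.** *If $C$ is a limit of $T$, then $T\cup\{C\}$ is not upward extendable.*

*Proof.* Suppose that $\delta$ is quasi-ideal for a space containing $T\cup\{C\}$. Let $n$ bound the sizes of the clauses in $\delta(C)$, and take $D$ as in the definition. The first step $E$ of a chain from $C$ to $D$ satisfies $|E|\le n$ and $D\succeq E\succ C$, which is impossible. □

A *step bound* for $T$ is a function $g$ with the following property. For all $C\in U$ and $D\in T$ with $D\succ C$, some $E\in U$ satisfies $D\succeq E\succ C$ and $|E|\le g(|C|)$. There are finitely many clauses of each size up to renaming, so $T$ has a step bound iff it has no limit.

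**Lemma 5.** *If $T$ has a step bound $g$, then $T\subseteq S_f$ for some $f$. If $g$ is computable, then $f$ can be chosen computable.*

*Proof.* Let $f(n)$ be the maximum of $2n$ and the numbers $g(|C|)$ with $C\in R_n$. Let $D\in T$ and suppose that $D\succ D[n]$. Take $C\in R_n$ with $C\sim D[n]$. There is an $E$ with $D\succeq E\succ C$ and $|E|\le f(n)$. Then $D[f(n)]\succeq E\succ D[n]$. □

**Theorem 6.** *For any $T\subseteq U$, the following are equivalent.*

1. *$T$ has no limit in $U$.*
2. *$T\subseteq S_f$ for some $f$.*
3. *$T\cup\{C\}$ is upward extendable for every $C\in U$.*

*Proof.* Lemma 5 shows that 1 implies 2, and Lemma 4 that 3 implies 1. Given 2, put $f'(n)=\max(f(n),|C|)$. Then $T\cup\{C\}\subseteq S_{f'}$, and Theorem 3 gives 3. □

## 4 Upward Refinement

In this section and the next, $\succeq$ is θ-subsumption, and $U$ is either the set of all clauses or the set of Horn clauses.

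### 4.1 Existence for Bounded Expansion

The next two lemmas extend arguments of [9, 10] to clauses with function symbols. A *variable map* is a substitution that sends variables to variables.

**Lemma 7.** *From the language and numbers $k,d$ one can compute an $m$ with the following property. If $D$ has depth at most $d$ and $G(D)$ has tree-depth at most $k$, then there is a variable map $\pi$ such that $D\pi\subseteq D$ and $D\pi$ has at most $m$ variables.*

*Proof.* We use induction on $k$, for all finite languages at once. If $k=0$, then $D$ is ground.

Let $k>0$. Split the non-ground literals of $D$ into variable-disjoint parts $B$, one for each component of $G(D)$. In each part choose a variable $X$ such that $G(B)-X$ has tree-depth at most $k-1$, and treat $X$ as a new constant. Induction gives a variable map $\pi_B$ such that $B\pi_B\subseteq B$ and $B\pi_B$ has at most $m'+1$ variables, counting $X$. Here $m'$ is the bound for $k-1$ in the enlarged language.

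Up to renaming, there is a computable finite number $q$ of clauses of depth at most $d$ with at most $m'+1$ variables. Keep one clause $B\pi_B$ from each renaming class that occurs. Follow every other $\pi_B$ by a renaming onto the clause that was kept. Together these maps form $\pi$, and we can take $m=q(m'+1)$. □

**Lemma 8.** *Let $\mathcal G$ have bounded expansion. For all $n,d,t$ there is an $M$ with the following property. Suppose that $|C|\le n$, that $D$ has depth at most $d$, that $G(D)\in\mathcal G$ and that $C\not\succeq D$. Let $\kappa$ be a function on the variables of $D$ with at most $t$ values. Then there is a map $\sigma$ from the variables of $D$ to themselves such that*

- *$\kappa(X\sigma)=\kappa(X)$ for all $X$,*
- *$D\sigma$ has at most $M$ variables, and*
- *$C\not\succeq D\sigma$.*

*If $\mathcal G$ has a computable expansion bound, then $M$ is computable from $n,d,t$.*

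*Proof.* Let $w$ bound the number of variables in a literal of depth at most $d$, and put $k=nw$. Let $\gamma$ be a colouring of $G(D)$ with $N=N(k)$ colours as in (A).

For each set $I$ of at most $k$ colours, let $D_I$ consist of the literals of $D$ all of whose variables have colours in $I$. Its graph has tree-depth at most $k$. Lemma 7 gives a variable map $\pi_I$ such that $D_I\pi_I\subseteq D_I$ and $D_I\pi_I$ has at most $m$ variables.

Label each variable $X$ of $D$ with $\kappa(X)$, with $\gamma(X)$, and with one entry for each $I$. This entry is $X\pi_I$ if $X$ occurs in $D_I$, and $*$ otherwise. There are at most $M=tN(m+1)^{2^N}$ labels. Choose one variable for each label that occurs, and let $\sigma$ send every variable to the chosen variable with the same label. The first two assertions follow.

Suppose that $C\theta\subseteq D\sigma$. Then $C\theta$ has at most $k$ variables. Let $I$ be the set of their colours. Every literal of $C\theta$ has the form $L\sigma$ with $L\in D$. Since $\sigma$ preserves colours, $L\in D_I$. For each variable $X$ of $L$, the labels of $X$ and $X\sigma$ agree, so $X\sigma\pi_I=X\pi_I$. Therefore $L\sigma\pi_I=L\pi_I\in D$. We obtain $C\theta\pi_I\subseteq D$, contrary to $C\not\succeq D$. □

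**Lemma 9.** *If $\mathcal G$ has bounded expansion, then $T(\mathcal G)$ has a step bound. A computable expansion bound gives a computable step bound.*

*Proof.* Let $D\in T(\mathcal G)$ and $D\succ C$, with $D\theta\subseteq C$. Put $n=|C|$. Then $D$ has depth at most $n$, and $\kappa(X)=X\theta$ takes at most $n$ values. Let $\sigma$ be given by Lemma 8 and put $E=D\sigma$. This clause is Horn if $D$ is.

We have $E\theta=D\theta\subseteq C$ and $C\not\succeq E$, so $D\succeq E\succ C$. Finally, $E$ is a set of literals of depth at most $n$ in at most $M$ variables. This bounds its size in terms of $n$. □

### 4.2 Nonexistence for Unbounded Expansion

We need a limit that lies in $T(\mathcal G)$ itself. It will be a cycle. Since $\mathcal G$ may omit many cycle lengths, the length has to be chosen with care.

**Lemma 10.** *If $\mathcal G$ does not have bounded expansion, then there is an $\ell$ such that $\mathcal G$ contains the cycle of length $\ell$ and also graphs $H^{(\ell)}$ with $\chi(H)$ arbitrarily large.*

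*Proof.* The classes $\mathcal H_s=\{H\mid H^{(s)}\in\mathcal G\}$ are closed under subgraphs. For some $s_0$, the class $\mathcal G$ contains subdivisions of graphs of arbitrarily large average degree in which all paths have at most $s_0$ edges. In each of them, a fraction of at least $1/s_0$ of the paths have the same length. Hence some $\mathcal H_s$ has unbounded average degree.

By (C), $\mathcal H_s$ contains a cycle of length $2^k$ for some $k\ge2$. So $\mathcal G$ contains the cycle of length $\ell=2^ks$.

If $\mathcal H_j$ has unbounded average degree, then $\mathcal H_{2j}$ has unbounded chromatic number by (B). A graph of chromatic number $c$ has a subgraph of minimum degree at least $c-1$, so $\mathcal H_{2j}$ again has unbounded average degree. Applying this $k$ times shows that $\mathcal H_\ell$ has unbounded chromatic number. □

**Lemma 11.** *If $\mathcal G$ does not have bounded expansion, then $T(\mathcal G)$ contains function-free clauses $C,D_1,D_2,\dots$ without positive literals such that, for all $n$,*

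1. *$D_n\succ C$, and*
2. *every clause $E$ with $|E|\le n$ and $D_n\succeq E$ satisfies $C\succeq E$.*

*Proof.* Take $\ell$ from Lemma 10, and let $C$ be the directed cycle on $X_0,\dots,X_{\ell-1}$. Choose a graph $H$ without isolated vertices such that $H^{(\ell)}\in\mathcal G$ and $\chi(H)>n$. Order its vertices linearly. Obtain $D_n$ by replacing each edge with a directed path of $\ell$ arcs from its smaller end to its larger end.

Sending the vertex at position $j$ of each path to $X_{j\bmod\ell}$, for $0\le j\le\ell$, shows that $D_n\succeq C$. Since $D_n$ has no closed directed walk, $C\not\succeq D_n$.

Now let $D_n\theta\subseteq E$ with $|E|\le n$. At most $n$ distinct terms occur in $E$, so $\theta$ sends two adjacent vertices of $H$ to the same term. The image of the path between them is an instance of $C$ contained in $E$. □

A finite set $W\subseteq U$ *characterizes* $C$ within $T$ if every $D\in T$ that subsumes exactly the same members of $W$ as $C$ is equivalent to $C$.

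**Theorem 12.** *For every subgraph-closed class $\mathcal G$, the following are equivalent.*

1. *$\mathcal G$ has bounded expansion.*
2. *$T(\mathcal G)\subseteq S_f$ for some $f$.*
3. *$T(\mathcal G)$ is contained in a search space with a quasi-ideal upward operator.*
4. *Every clause of $T(\mathcal G)$ is characterized within $T(\mathcal G)$ by a finite set.*

*If $\mathcal G$ has a computable expansion bound, then $T(\mathcal G)$ is contained in a decidable search space with an ideal upward operator.*

*Proof.* Lemmas 9 and 5 show that 1 implies 2, and Theorem 3 that 2 implies 3. The same results give the last assertion.

Assume 2, and let $C\in T(\mathcal G)$ have size $n$. Let $W$ contain all clauses of $U$ of size at most $f(n)$, up to renaming. If $D\in T(\mathcal G)$ subsumes the same members of $W$ as $C$, then

$$D[f(n)]\sim C[f(n)]\sim C\sim C[n]\sim D[n].$$

As $D\in S_f$, it follows that $D\sim C$. So 4 holds.

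Assume that 1 fails, and take the clauses of Lemma 11. Then $C\in T(\mathcal G)$ is a limit of $T(\mathcal G)$, so 3 fails by Lemma 4. Furthermore, the inequivalent clauses $C$ and $D_n$ subsume the same clauses of size at most $n$. So 4 fails as well. □

For conjunctive queries, the implication from 1 to 4 follows from [2]. Theorem 12 shows that, for classes defined by variable graphs, its hypothesis is also necessary.

### 4.3 The Need for Auxiliary Clauses

**Lemma 13.** *For every $d\ge2$ there are oriented trees $C,D_1,D_2,\dots$ with $D_h\succ C$ for all $h$, and with the following property. If $D_h\succeq E\succ C$ and $E$ has fewer than $h$ variables, then $G(E)$ has a nonempty subgraph of minimum degree at least $d$.*

*Proof.* We use zigzag paths as labels, a familiar device for digraphs (see for instance [1]). Every vertex will have an integer level, and every arc will go up by one level.

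For $1\le i\le d$, a *rising leg of type $i$* is a rooted oriented path. Read from its root, it has $i+1$ forward arcs, then one backward arc, then $d+2-i$ forward arcs. It has $d+4$ arcs in total. Its root is its only lowest vertex. Its other end, the *tip*, is its only highest vertex and lies $d+2$ levels above the root. A *falling leg* is a rising leg with all arcs reversed.

The tree $C$ consists of an arc from a vertex $u$ on level 0 to a vertex $v$ on level 1, with falling legs of all $d$ types at $u$ and rising legs of all $d$ types at $v$.

The tree $D_h$ is built as follows.

- Start with a complete $d$-ary tree of height $h$, the *skeleton*. Mark the children of each non-leaf vertex with $1,\dots,d$, and mark the root with 1. Put vertices of even depth on level 0 and the others on level 1.
- Give each skeleton vertex one new neighbour, its *partner*, on the other of these two levels. Direct all edges so far from level 0 to level 1.
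- Attach falling legs to the vertices on level 0 and rising legs to those on level 1. A partner receives all $d$ types. A skeleton vertex with mark $i$ receives all types except $i$.

Mapping level 0 to $u$, level 1 to $v$, and legs to legs of the same type shows that $D_h\succeq C$.

Suppose that $C\succeq D_h$. Both trees occupy the same range of levels, so the map preserves levels. Without its root, a leg of $C$ is connected and avoids levels 0 and 1. The leg is therefore mapped into a single leg of $D_h$, root to root and tip to tip. Both legs have $d+4$ arcs, so the map between them is an isomorphism and their types agree. Thus $u$ and $v$ are mapped to adjacent vertices that carry all $d$ types. These would be adjacent partners, which do not exist. Hence $D_h\succ C$.

Now let $D_h\theta\subseteq E$, with $E$ as in the statement. Since $E\succeq C$, all terms of $E$ are variables and $E$ contains no literal $e(Z,Z)$. Two children of the same skeleton vertex have different images under $\theta$. Otherwise their legs, together with the partner of one of them and its legs, would give an instance of $C$ in $E$.

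Let $V_j$ be the set of images of the skeleton vertices of depth at most $j$. These sets increase with $j$ and have fewer than $h$ elements, so $V_j=V_{j+1}$ for some $j<h$. Every member of $V_j$ is the image of a skeleton vertex whose $d$ children have distinct images in $V_j$. These images are its neighbours in $G(E)$. So $V_j$ induces the required subgraph. □

**Theorem 14.** *If a subgraph-closed class $\mathcal G$ contains all trees, then $T(\mathcal G)$ has no quasi-ideal upward operator.*

*Proof.* Suppose that $\delta$ is such an operator. By Theorem 12, $\mathcal G$ has bounded expansion. So for some $d\ge2$, no nonempty graph in $\mathcal G$ has minimum degree at least $d$.

Apply Lemma 13, and choose $h$ larger than the number of variables of each clause in $\delta(C)$. Completeness and properness give an $E\in\delta(C)$ with $D_h\succeq E\succ C$. Then $G(E)\notin\mathcal G$, although $E\in T(\mathcal G)$. □

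Thus the planar clauses have no ideal upward operator, and neither has the set of all clauses, but a decidable space between the two has one. The same holds for the clauses of treewidth at most $k$, for every $k\ge1$.

## 5 Downward Refinement

The set $U$ is also a universe under the reverse of θ-subsumption. Joins are now greatest common specializations, which are obtained in the usual way [13]. First rename the two clauses apart. Their union is the join, except when $U$ is the Horn universe and both clauses have a positive literal. In that case a common Horn specialization exists iff these two literals unify, and the join is the union instantiated by their most general unifier.

Section 3 therefore applies. In this section, limits and step bounds refer to the reversed ordering, while $\succeq$ still denotes θ-subsumption.

**Lemma 15.** *If $\mathcal G$ has bounded tree-depth, then $T(\mathcal G)$ has a computable step bound.*

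*Proof.* Let $C\succ D$ with $D\in T(\mathcal G)$, and let $d$ be the depth of $C$. We first find an $F\in U$ with $F\succeq D$ and $F\not\succeq C$, whose size is computably bounded in terms of $|C|$.

If $D$ has depth at most $d$, take the clause $F=D\pi$ of Lemma 7, which is equivalent to $D$. Otherwise choose a literal of $D$ of depth greater than $d$. Replace each subterm occurrence that is nested inside exactly $d+1$ function symbols by a new variable, and let $F$ consist of the resulting literal. Then $F\succeq D$. Since $F$ is a single literal of depth $d+1$, its size is bounded and $F\not\succeq C$.

Let $E$ be the greatest common specialization of $C$ and $F$. It exists because both subsume $D$, and $C\succeq E\succeq D$. From $F\succeq E$ and $F\not\succeq C$ we get $E\not\succeq C$. For each size of $C$ there is a computable finite list of possible pairs $(C,F)$ up to renaming. So the size of $E$ is computably bounded. □

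**Lemma 16.** *If $\mathcal G$ contains all paths, then $T(\mathcal G)$ contains one of its limits.*

*Proof.* Let $C$ be the directed path with three arcs. For $n\ge1$, let $Z_n$ be the oriented path whose successive vertices have the levels

$$0,1,2,\underbrace{1,2,\ \dots,\ 1,2}_{n\text{ pairs}},3,4,$$

with every arc directed upward. Its last three arcs show that $C\succeq Z_n$. It is connected and occupies five levels, so $Z_n\not\succeq C$.

Levels 0 and 4 occur only at the two ends. Hence each component of a proper subset of $Z_n$ occupies at most four consecutive levels, and every proper subset of $Z_n$ subsumes $C$. If $E\theta\subseteq Z_n$ and $|E|\le n$, then $E\theta$ is a proper subset, so $E\succeq C$. Thus no $E$ of size at most $n$ satisfies $C\succ E\succeq Z_n$. □

**Theorem 17.** *For every subgraph-closed class $\mathcal G$, the following are equivalent.*

1. *$\mathcal G$ has bounded tree-depth.*
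2. *$T(\mathcal G)$ is contained in a decidable search space with an ideal downward operator.*
3. *$T(\mathcal G)$ is contained in a search space with a quasi-ideal downward operator.*

*Proof.* Lemma 15, Lemma 5 and Theorem 3 show that 1 implies 2. Clearly 2 implies 3. If 1 fails, then $\mathcal G$ contains all paths, and 3 fails by Lemmas 16 and 4. □

When $\mathcal G$ is the class of all graphs, Theorems 12 and 17 give back the two nonexistence theorems of [6].

## 6 Upward Refinement under Implication

In this section the language is function-free, and clauses are ordered by logical implication $\models$. The symbol $\succeq$ still denotes θ-subsumption.

### 6.1 Unary Heads

Let $U_1$ be the set of non-tautological clauses whose positive literals are all unary. It contains recursive clauses such as $q(X)\leftarrow p(X,Y),q(Y)$.

Implication between function-free clauses is decidable. Nienhuys-Cheng and de Wolf [13] proved that a finite set of clauses containing a non-tautological function-free clause has a computable least generalization under implication.

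Every clause $E$ that implies some $C\in U_1$ is itself in $U_1$. To see this, take an interpretation that falsifies $C$ and make all non-unary predicates true everywhere. The result still falsifies $C$, and hence falsifies $E$. So $E$ is not a tautology and has no positive non-unary literal. Therefore $(U_1,\models)$ is a universe.

**Theorem 18.** *In the universe $(U_1,\models)$, the set $T(\mathcal G)$ is upward extendable iff the subgraph-closed class $\mathcal G$ has bounded expansion. If $\mathcal G$ has a computable expansion bound, then $T(\mathcal G)$ is contained in a decidable search space with an ideal upward operator.*

*Proof.* *Existence.* By Lemma 5 and Theorem 3, it suffices to find a step bound. Let $C\in U_1$ and $D\in T(\mathcal G)$, with $D\models C$ and $C\not\models D$. There are finitely many ground clauses, so for ground $D$ we can take $D$ itself as the step. Assume therefore that $D$ has a variable.

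Choose a model of $C$ and an assignment in it that falsifies $D$. Let $A$ consist of the variables of $D$ and the constants of the language. Obtain $D^*$ by adding to $D$ all unary literals over $A$, of either sign, that are false under this assignment. Then $G(D^*)=G(D)$. Every literal of $D^*$ is false under the assignment, so $C\not\succeq D^*$.

Apply Lemma 8 to $C$ and $D^*$, letting $\kappa(X)$ be the set of unary predicates that hold of $X$. The clause $F=D^*\sigma$ has size bounded in terms of $|C|$. It satisfies $D\succeq F$ and $C\not\succeq F$. Since $\sigma$ preserves $\kappa$, the clause $F$ contains exactly one of $q(t)$ and $\neg q(t)$ for each unary $q$ and each $t\in A\sigma$. In particular $F\in U_1$.

Define an interpretation $J$ with domain $A\sigma$, in which constants denote themselves and an atom is true iff its negation belongs to $F$. A negative literal or a positive unary literal over this domain is false in $J$ iff it belongs to $F$. So $J$ falsifies $F$. It satisfies $C$, because a falsifying assignment would be a substitution $\theta$ with $C\theta\subseteq F$. Hence $C\not\models F$.

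Let $E$ be the join of $C$ and $F$. Then $D\models E\models C$. Also $C\not\models E$, because $E\models F$. For each size of $C$ there are finitely many possible pairs $(C,F)$ up to renaming, which bounds $|E|$. The bound is computable if the expansion bound is.

*Nonexistence.* If $B$ has no positive literals and $E\in U_1$, then $B\models E$ iff $B\succeq E$. Indeed, consider the interpretation whose domain is the set of all variables and constants, and whose true atoms are those negated in $E$. It falsifies $E$, and an assignment falsifying $B$ in it is a subsuming substitution.

Applying this to the clauses $C$ and $D_n$ of Lemma 11 shows that $C$ is a limit of $T(\mathcal G)$ under implication too. Lemma 4 completes the proof. □

### 6.2 Binary Heads

The restriction on positive literals cannot be dropped.

**Theorem 19.** *Let the function-free language contain a binary predicate $p$ and a ternary predicate $a$. No search space that contains all non-tautological definite clauses with planar graphs has a quasi-ideal upward operator under implication.*

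*Proof.* Let $C$ be the clause

$$p(X,Y)\leftarrow p(X',Y'),\ a(X,X',Z),\ a(X',X',Z),\ a(Y,Y',Z),\ a(Y',Y',Z).$$

Let $A_m(X)$ be the set of atoms $a(X_{i-1},X_i,Z_{i\bmod2})$ and $a(X_i,X_i,Z_{i\bmod2})$ for $1\le i\le m$. Define $A_n(Y)$ in the same way, with the same variables $Z_0,Z_1$. For even $m,n\ge2$, put

$$D_{m,n}=\ p(X_0,Y_0)\leftarrow p(X_m,Y_n),\ A_m(X),\ A_n(Y).$$

The graph of $C$ is a wheel. The graph of $D_{m,n}$ is a cycle together with two non-adjacent vertices $Z_0,Z_1$. All these graphs are planar.

We have $D_{m,n}\succeq C$: send $X_0,Y_0$ to $X,Y$, all other $X_i,Y_j$ to $X',Y'$, and $Z_0,Z_1$ to $Z$. Applying $C$ a total of $m$ times shows that $C\models D_{m,m}$.

For $m\ne n$ we claim that $C\not\models D_{m,n}$. Take the variables of $D_{m,n}$ as domain, and interpret $a$ by the body of $D_{m,n}$. Let $p$ hold exactly of the pairs $(X_i,Y_j)$ with $|(i-j)-(m-n)|\le1$. This interpretation falsifies $D_{m,n}$, since $|m-n|\ge2$. Suppose that the body of $C$ holds with $X'=X_i$ and $Y'=Y_j$. The atoms $a(X',X',Z)$ and $a(Y',Y',Z)$ force $i-j$ to be even, so $i-j=m-n$. Also $X\in\{X_{i-1},X_i\}$ and $Y\in\{Y_{j-1},Y_j\}$. Hence $p(X,Y)$ holds, which proves the claim.

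Suppose that $\delta$ is quasi-ideal. For each $E\in\delta(C)$, choose a model $J_E$ of $C$ that falsifies $E$. We may take it finite, by restricting it to the constants and the values of a falsifying assignment (keeping at least one element).

For even $m$, let $Q_E(m)$ be the set of values of $(X_0,X_m,Z_0,Z_1)$ in $J_E$ that extend to an assignment satisfying $A_m(X)$. There are finitely many $E$, and each $J_E$ is finite. So there are even $m\ne n$ with $Q_E(m)=Q_E(n)$ for all $E\in\delta(C)$.

By completeness, $D_{m,n}\models E$ for some $E\in\delta(C)$. Then $J_E$ falsifies $D_{m,n}$. Since $Q_E(m)=Q_E(n)$, it also falsifies $D_{m,m}$. This contradicts the facts that $J_E$ is a model of $C$ and that $C\models D_{m,m}$. □

## 7 Conclusions and Future Research

We have classified the subgraph-closed restrictions on variable graphs that permit finite, proper and complete refinement under θ-subsumption, once auxiliary clauses are allowed. The condition is bounded expansion for upward refinement and bounded tree-depth for downward refinement. The downward operator can always be chosen computable, and the upward operator whenever the expansion bound is computable. In particular, excluding a single topological minor is enough for ideal upward refinement, with the ordering unchanged and no bound on the size of clauses.

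These are existence results. The chains of $\delta_f$ are short, but our proofs give very large bounds on the number and size of the refinements in one step. Three problems remain open here. The first is to identify subclasses with efficient operators. The second is to characterize the classes $\mathcal G$ for which $T(\mathcal G)$ itself has an ideal upward operator; by Theorem 14, such a class must omit some tree. The third is to find the dividing line under implication when heads of higher arity or function symbols are present.
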